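\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage[algosection,vlined,linesnumbered]{algorithm2e}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lost}{lost}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Pseudo-schedules That Preserve Every Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A broadcast schedule that keeps every link of a network free of conflict may need a number of colors quadratic in the maximum degree $\Delta$. A pseudo-schedule needs only linearly many, but promises only that the network stays connected. This paper determines the trade-off between the two, up to a constant factor. For every $0<\varepsilon<1$, every graph has a coloring with $\lceil 12\Delta/\varepsilon\rceil$ colors in which at least a $1-\varepsilon$ fraction of the links of \emph{every cut} work in both directions. In fact the working links approximate the network spectrally. In the worst case $\Theta(\Delta\min\{\Delta,1/\varepsilon\})$ colors are necessary and sufficient. A randomized algorithm finds such a coloring with $O(\Delta/\varepsilon)$ colors in polynomial time. On $n$ nodes it can be run in $O(\log n\log\Delta)$ rounds of decentralized computation with unrestricted message size.
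\end{abstract}

\section{Introduction}
\label{sec:intro}

The nodes of a multihop radio network share one channel, and a node hears a neighbor only when nothing else in its range is transmitting. Broadcast scheduling is the task of dividing the channel so that the network can operate under this constraint. With time division, a schedule is a vertex coloring: the colors are the slots of a repeating frame, and each node transmits in its own slot.

A \emph{strict schedule} gives different colors to any two vertices within distance two~\cite{mccormick}. Every link then works, but the frame may need $\Theta(\Delta^2)$ slots, where $\Delta$ is the maximum degree. Joseph and DiPippo~\cite{jd} proposed \emph{pseudo-schedules}, in which links may fail provided that those that remain connect the network. They proved that $2\Delta$ slots suffice.

The purpose of a short frame is throughput, however, and throughput also depends on how many links survive. If a thousand links join two regions, a pseudo-schedule guarantees one in each direction. It also guarantees nothing once a single link breaks. So it is natural to ask whether a linear frame forces us to give up most of the network.

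This paper shows that it does not. Let $0<\varepsilon<1$, and let $n$ be the number of nodes.
\begin{itemize}
\item Every graph has a coloring with $\lceil 12\Delta/\varepsilon\rceil$ colors that loses at most an $\varepsilon$ fraction of each cut. The guarantee holds for the whole Laplacian quadratic form, and for any nonnegative link weights given in advance (Theorem~\ref{thm:exist}).
\item With $O(\Delta/\varepsilon)$ colors, such a coloring can be found with probability $1-1/n$ in polynomial time. The same algorithm runs in $O(\log n\log\Delta)$ rounds of the LOCAL model (Theorem~\ref{thm:alg}).
\item Some graphs require $\frac18\Delta\min\{\Delta,1/\varepsilon\}$ colors, even to protect the cuts around single vertices (Theorem~\ref{thm:colors}). For large $\Delta$, finding any pseudo-schedule with $O(\Delta)$ colors with probability $1-1/n$ requires $\Omega(\log n/\log\Delta)$ rounds once $n$ exceeds a fixed power of $\Delta$ (Theorem~\ref{thm:rounds}).
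\end{itemize}
The linear bound for pseudo-schedules and the quadratic bound for strict schedules are thus the two ends of one trade-off.

For example, with $\varepsilon=1/2$ a fixed frame of $24\Delta$ slots gives every cut of $c$ links at least $c/(48\Delta)$ successful receptions per slot in each direction. On no graph of maximum degree $\Delta$ can any protocol promise more than $c/\Delta$ for all cuts, because a vertex of degree $\Delta$ receives at most one packet per slot. A strict schedule may deliver only $O(c/\Delta^2)$. Other choices of $\varepsilon$ and of the weights give pseudo-schedules with $O((f+1)\Delta)$ colors that survive any $f$ link failures, and pseudo-schedules with $O(\Delta)$ colors for any prescribed routing tree.

After the definitions below, \S\ref{sec:related} discusses earlier work. The existence theorem is proved in \S\ref{sec:inter} by means of a centralized algorithm. The efficient, decentralized algorithm is the subject of \S\ref{sec:veto}. Lower bounds are in \S\ref{sec:lower}, and \S\ref{sec:conc} concludes.

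\subsection{Definitions}
\label{sec:def}

Throughout, $G=(V,E)$ is a simple graph with $n$ vertices and maximum degree at most $\Delta$, where $2\le\Delta\le n$. We write $N[v]$ for the closed neighborhood of $v$. All distances are measured in $G$.

We use the terms of~\cite{jd}. Under a coloring $s$, an ordered pair $(u,v)$ of adjacent vertices is \emph{nonconflicting} iff $u$ is the only vertex of color $s(u)$ in $N[v]$. The coloring is a \emph{pseudo-schedule} iff each vertex can reach every other vertex of its component along nonconflicting pairs. An edge is \emph{bidirectional} iff both of its orientations are nonconflicting. For a spanning tree $T$, a \emph{$T$-pseudo-schedule} is a coloring that makes all edges of $T$ bidirectional.

Say that a pair of distinct vertices \emph{threatens} an edge iff the pair can be written $\{u,x\}$ and the edge $uv$, with $x\in N[v]$. At most $2\Delta$ pairs threaten any one edge, and the two vertices of such a pair are within distance two. For a possibly partial coloring $s$, let $\lost(s)$ be the set of edges threatened by a monochromatic pair. When all vertices are colored, these are exactly the edges that are not bidirectional.

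Each edge $e=uv$ has a weight $w_e\ge0$, equal to one unless we say otherwise. Edges of weight zero still cause interference. Put
\[
L_e=w_e(\mathbf 1_u-\mathbf 1_v)(\mathbf 1_u-\mathbf 1_v)^{\mathsf T},\qquad
L_F=\sum_{e\in F}L_e,\qquad L=L_E .
\]
We write $A\preceq B$ iff $B-A$ is positive semidefinite (PSD), and $L^+$ for the pseudoinverse of $L$. A coloring of $V$ is \emph{$\varepsilon$-lossy} iff
\begin{equation}
\label{eq:lossy}
L_{\lost(s)}\preceq\varepsilon L .
\end{equation}
Equivalently, the set $H$ of bidirectional edges satisfies $(1-\varepsilon)L\preceq L_H\preceq L$.

\begin{proposition}
\label{prop:use}
Let $s$ be $\varepsilon$-lossy, with $\varepsilon<1$. Then the bidirectional edges carry at least a $1-\varepsilon$ fraction of the weight of every cut. In particular:
\begin{enumerate}
\item with unit weights, $s$ is a pseudo-schedule;
\item with unit weights and $\varepsilon\le1/(f+2)$, $s$ is a pseudo-schedule of $G-F$ for every set $F$ of at most $f$ edges;
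\item if $w$ is the indicator of a spanning tree $T$, then $s$ is a $T$-pseudo-schedule.
\end{enumerate}
\end{proposition}

\begin{proof}
Evaluate~\eqref{eq:lossy} at the indicator vector of one side of the cut. Every cut of positive weight therefore keeps an edge of positive weight, which gives item~1. Applied to the fundamental cuts of $T$, it gives item~3. In item~2, a cut with at most $f+1$ edges loses none, and a larger cut keeps at least $f+1$. So every cut that has an edge outside $F$ has a bidirectional edge outside $F$. Deleting edges creates no new conflict. \qed
\end{proof}

Finally, the LOCAL model~\cite{linial} has synchronous rounds of reliable communication between neighbors, with no limit on message size. Nodes have distinct identifiers and private randomness. They know $n$, $\Delta$, $\varepsilon$ and the weights of their own edges.

\section{Related Work}
\label{sec:related}

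The closest work is that of Joseph and DiPippo~\cite{jd}. Their centralized algorithm uses $2\Delta$ colors and chooses its own tree. Their decentralized algorithm accepts a tree and uses at most $2d(\Delta-1)$ colors, where $d$ grows with the largest difference in tree depth across an edge of $G$. Our constants are larger, but we preserve all cuts and have no dependence on $d$.

Scheduling for connectivity has also been studied when slots are assigned to links, both in the physical interference model~\cite{hm} and with general conflict graphs~\cite{hkmt}. Conflict-free colorings~\cite{pt} and peaceful colorings~\cite{lr} require one, or many, uniquely colored vertices in each neighborhood. These are conditions at individual receivers, and they do not control general cuts.

Our existence proof rests on the interlacing method of Marcus, Spielman and Srivastava~\cite{mss}, as extended to matrices of arbitrary rank by Cohen~\cite{cohen} and Br\"and\'en~\cite{branden}. Condition~\eqref{eq:lossy} says that the lost edges are spectrally thin, a notion studied for trees by Harvey and Olver~\cite{ho}. Polynomial-time algorithms for the associated Kadison--Singer problem have recently been found~\cite{ej,jss,kathuria}. They choose signs for a fixed list of matrices. In our problem the matrix added by a vertex depends on the colors of other vertices, and we take a different route.

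That route uses a matrix barrier in the spirit of Batson, Spielman and Srivastava~\cite{bss}, and the random partitions of Miller, Peng and Xu~\cite{mpx}. It finishes by breaking the uncolored vertices into small pieces twice and then searching exhaustively. This last technique is due to Beck~\cite{beck}; see also~\cite{alon,beps}.

\section{Interlacing Algorithm}
\label{sec:inter}

A random coloring with $k$ colors loses each edge with probability at most $2\Delta/k$. In a large graph it can nevertheless destroy some cuts entirely. The algorithm of this section colors one vertex at a time and stays within a constant factor of the bound $2\Delta/k$ on all cuts at once. The order of the vertices is essential.

For distinct vertices $u,x$, define
\begin{equation}
\label{eq:pair}
A_{ux}=\sum_{e\text{ threatened by }\{u,x\}}L_e,
\qquad a_{ux}=\tr(L^+A_{ux}).
\end{equation}
Then, summing over unordered pairs,
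\begin{equation}
\label{eq:basic}
\sum_{\{u,x\}}A_{ux}\preceq2\Delta L,
\qquad
L_{\lost(s)}\preceq\sum_{\{u,x\}:\,s(u)=s(x)}A_{ux}.
\end{equation}
A \emph{smallest-last order} of a set $S\subseteq V$ is obtained by placing last a vertex $u$ that minimizes $\sum_{x\in S-u}a_{ux}$, and ordering $S-u$ recursively. The numbers $a_{ux}$ are not recomputed during the recursion.

For PSD matrices $X_1,\dots,X_m$, the \emph{mixed characteristic polynomial} is
\[
\mu[X_1,\dots,X_m](t)=
\prod_{i=1}^m(1-\partial_{z_i})\det\Bigl(tI+\sum_{i=1}^m z_iX_i\Bigr)\Big|_{z_1=\dots=z_m=0}.
\]
It is monic and affine in each $X_i$, and all its roots are real~\cite[Corollary~4.4]{mss}. Let $\rho(X_1,\dots,X_m)$ be its largest root.

We may assume $L\ne0$. In Algorithm~\ref{algo:inter}, matrices act on the range of $L$, and
\[
\hat A_{ux}=\frac{k}{2\Delta}\,(L^+)^{1/2}A_{ux}(L^+)^{1/2}.
\]
We make no claim that this algorithm is efficient.

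\begin{algorithm}
\DontPrintSemicolon
\KwIn{A weighted graph $G$ and a number of colors $k$.}
\KwOut{A coloring $s$.}
name the vertices $1,\dots,n$ in smallest-last order\;
$X_u\gets\frac1k\sum_{x<u}\hat A_{ux}$ for every vertex $u$\;
$X_{n+1},\dots,X_{2n}\gets\frac1n\bigl(I-\sum_{u\le n}X_u\bigr)$\;
\For{$u=1,\dots,n$}{
  $B_c\gets\sum_{x<u,\ s(x)=c}\hat A_{ux}$ for $c=1,\dots,k$\;
  $s(u)\gets$ a color $c$ minimizing $\rho(X_1,\dots,X_{u-1},B_c,X_{u+1},\dots,X_{2n})$\;
  $X_u\gets B_{s(u)}$\;
}
\KwRet{$s$}\;
\caption{The interlacing algorithm}
\label{algo:inter}
\end{algorithm}

\subsection{Analysis}

At a single vertex $u$, the sum $\sum_xa_{ux}$ can be of order $\Delta^2$, as it is in a regular tree. The part of the sum that comes from earlier vertices is always linear.

\begin{lemma}
\label{lem:order}
In a smallest-last order of any vertex set, $\sum_{x<u}a_{ux}\le4\Delta$ for every $u$.
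\end{lemma}

\begin{proof}
It suffices to show that $\sum_{\{u,x\}\subseteq S}a_{ux}\le2\Delta|S|$ for every $S\subseteq V$.

Choose a maximal spanning forest $T$ of the edges of positive weight, with probability proportional to the product of its weights. By Kirchhoff's formula, $\Pr[e\in T]=\tr(L^+L_e)$; see~\cite[Chapter~4]{lp}. So the sum in question is the expected number of ways to choose an edge of $T$ and a pair in $S$ that threatens it.

We bound this number for each $T$. Root every tree of $T$, and consider an edge joining a vertex $y$ to its parent $p$. A pair that threatens it is of one of two kinds. If it is $\{y,x\}$ with $x\in N[p]-y$, charge $y$. Otherwise it is $\{p,x\}$ with $x$ adjacent to $y$, and we charge $x$. Only vertices of $S$ are charged. A vertex has at most one parent, so it receives at most $\Delta$ charges of the first kind. It receives at most one charge of the second kind for each neighbor $y$. The total is at most $2\Delta|S|$. \qed
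\end{proof}

We need three known facts about PSD matrices $X_1,\dots,X_m$.
\begin{description}
\item[(F1)] If $\sum_iX_i=I$ and $\tr X_i\le\tau$ for all $i$, then $\rho(X_1,\dots,X_m)\le(1+\sqrt\tau)^2$ \cite[Theorem~5.1]{mss}.
\item[(F2)] If $X_i$ is the average of PSD matrices $B_1,\dots,B_k$, then replacing $X_i$ by some $B_c$ does not increase $\rho$. Indeed, each convex combination of the $k$ resulting polynomials is a mixed characteristic polynomial and so has real roots. Now apply \cite[Lemmas~3.5 and~3.2]{mss}.
\item[(F3)] $\sum_iX_i\preceq\rho(X_1,\dots,X_m)\,I$ \cite[Theorem~5.2]{branden}.
\end{description}

\begin{theorem}
\label{thm:exist}
For every graph $G$ of maximum degree at most $\Delta$, all nonnegative edge weights and every $\varepsilon>0$, there is an $\varepsilon$-lossy coloring with $\lceil12\Delta/\varepsilon\rceil$ colors.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{algo:inter} with $k=\lceil12\Delta/\varepsilon\rceil$. By~\eqref{eq:basic}, the initial matrices satisfy $\sum_{u\le n}X_u\preceq I$. Hence all $2n$ of them are PSD, and they sum to $I$. The first $n$ have trace at most $2$ by Lemma~\ref{lem:order}, and the others have trace at most $1$. By (F1), initially $\rho\le(1+\sqrt2)^2<6$.

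When $u$ is reached, each earlier vertex contributes to exactly one $B_c$. So the average of $B_1,\dots,B_k$ is $X_u$, \emph{whatever colors were chosen before}. By (F2), $\rho$ never increases. At the end, (F3) gives
\[
\sum_{\{u,x\}:\,s(u)=s(x)}\hat A_{ux}=\sum_{u\le n}X_u\preceq6I .
\]
By~\eqref{eq:basic}, $L_{\lost(s)}\preceq(12\Delta/k)L\preceq\varepsilon L$. \qed
\end{proof}

\section{Veto Algorithm}
\label{sec:veto}

We now make the construction efficient and decentralized. Vertices propose random colors. Clusters of small diameter inspect the proposals and veto some of them. A vertex with few vetoes keeps its color, and the others try again with a new palette.

For $U\subseteq V$, let $E_U$ be the set of edges with at least one end in $U$. The \emph{pieces} of $U$ are the components of the graph on $U$ that joins vertices within distance two. A pair with its vertices in different pieces threatens nothing, and the sets $E_K$ for different pieces $K$ are disjoint. For a function $\varphi$ on vertices we write $\varphi(W)=\sum_{x\in W}\varphi(x)$.

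An edge $uv$ is \emph{interior} to a partition of $V$ iff $N[u]\cup N[v]$ lies in one part, or \emph{cluster}. A \emph{cover} is a list $\mathcal P_1,\dots,\mathcal P_r$ of partitions such that each edge is interior to at least $3r/4$ of them. The \emph{trivial cover} consists of the single partition $\{V\}$.

Vetoes are decided by Prune (Algorithm~\ref{algo:prune}). Its input $B_i$ is the damage done by the $i$th proposal, and $A_i$ is the expected damage. It starts by setting aside $8A_i$ for each proposal, and releases this reserve when the proposal's turn comes.

\begin{algorithm}
\DontPrintSemicolon
\KwIn{PSD matrices $A_1,\dots,A_m$ and $B_1,\dots,B_m$, with $\sum_iA_i\preceq I/16$.}
\KwOut{A set of vetoed indices.}
$M_0\gets I-8\sum_iA_i$\;
\For{$i=1,\dots,m$}{
  $M\gets M_{i-1}+8A_i$\;
  \eIf{$\tr(M^{-1}B_i)>1/2$}{veto $i$, and set $M_i\gets M$\;}{$M_i\gets M-B_i$\;}
}
\caption{The veto algorithm: Prune}
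\label{algo:prune}
\end{algorithm}

The procedure Vote (Algorithm~\ref{algo:vote}) takes a set $U$, a cover, an integer $R\ge1000\ln\Delta$ and a number $0<\eta\le1$. It uses the following data.

For each $j\le r$, set to zero the weights of all edges except those of $E_U$ that are interior to $\mathcal P_j$. Let $L^j$, $A^j_{ux}$ and $a^j_{ux}$ be the Laplacian and the quantities~\eqref{eq:pair} for these weights. Note that $A^j_{ux}=0$ unless $u$ and $x$ share a cluster, in which case $A^j_{ux}$ is supported on that cluster. Put the vertices of $U$ in each cluster in smallest-last order, and concatenate these orders arbitrarily to get an order $<_j$ of $U$. For $u,x\in U$ define
\[
\tilde A^j_{ux}=\frac{A^j_{ux}}{\max\{1,a^j_{ux}\}},
\qquad
p_u(x)=\frac1r\sum_{j:\ x<_ju}\min\{1,a^j_{ux}\}.
\]
The \emph{tests} of $u$ are the function $p_u$ and the indicators of $N[v]\cap U$ for the neighbors $v$ of $u$. There are at most $\Delta+1$ of them. Each test $\varphi$ takes values in $[0,1]$ and is supported within distance two of $u$. By Lemma~\ref{lem:order}, it satisfies $\varphi(U)\le4\Delta$. Finally, put
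\[
D_i=\frac{4\Delta}{2^{i}}+R,\qquad
t_i=\frac{\eta}{20}\Bigl(\Bigl(\frac34\Bigr)^{i}+\frac1R\Bigr),\qquad
k_i=\Bigl\lceil\frac{256D_i}{t_i}\Bigr\rceil .
\]
To \emph{normalize} a matrix $C$ by $J$ is to replace it with $(J^+)^{1/2}C(J^+)^{1/2}$, acting on the range of $J$.

\begin{algorithm}
\DontPrintSemicolon
\KwIn{A set $U$, a cover $\mathcal P_1,\dots,\mathcal P_r$, and parameters $R,\eta$.}
\KwOut{A partial coloring $s$ of $U$.}
$U_0\gets U$\;
\For{$i=0,\dots,R-1$}{
  each $u\in U_i$ independently proposes a uniformly random color $c(u)$ from a new palette of size $k_i$\;
  \For{$j=1,\dots,r$ in parallel}{
    \ForEach{$u\in U_i$}{
      $A^j_u\gets\frac1{k_i}\sum_{x\in U_i,\ x<_ju}\tilde A^j_{ux}$\;
      $B^j_u\gets\sum_{x\in U_i,\ x<_ju,\ c(x)=c(u)}\tilde A^j_{ux}$\;
    }
    run Prune on these matrices, normalized by $t_iL^j$, in the order $<_j$\;
  }
  $W_i\gets\{u\in U_i: u\text{ is vetoed for at least }r/4\text{ values of }j\}$\;
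  $s(u)\gets c(u)$ for all $u\in U_i-W_i$\;
  $U_{i+1}\gets\{u\in W_i:\varphi(W_i)\le D_{i+1}\text{ for every test }\varphi\text{ of }u\}$\;
}
\KwRet{$s$}\;
\caption{The veto algorithm: Vote}
\label{algo:vote}
\end{algorithm}

The full algorithm takes $\eta=\varepsilon/3$ and has three stages. Different stages use disjoint sets of colors. Within a stage, all pieces use the same colors.
\begin{enumerate}
\item Build the cover of Lemma~\ref{lem:cover} below. Run Vote on $V$ with $R=\lceil1000\ln\Delta\rceil$.
\item For each piece $K$ of the uncolored set, one node gathers $K$ and $E_K$. It simulates Vote on $K$ with the trivial cover and $R=\lceil3000\Delta^{1/3}\rceil$. It does so $\lceil\log_2(3n^2)\rceil$ times independently, and keeps a run whose largest uncolored piece is smallest.
\item For each piece $K'$ that is still uncolored, the same node searches exhaustively for a coloring $s'$ of $K'$ with $\lceil12\Delta/\eta\rceil$ colors such that $L_{\lost(s')}\preceq\eta L_{E_{K'}}$.
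\end{enumerate}

\subsection{Analysis}

The decisions of Prune depend on one another through the matrix $M$. The main lemma says that their upper tails nevertheless behave like those of independent events, with no dependence on the dimension.

\begin{lemma}
\label{lem:prune}
Let $A_1,\dots,A_m$ be fixed PSD matrices with $\sum_iA_i\preceq I/16$. Let $B_1,\dots,B_m$ be random PSD matrices with $\Ex[B_i\mid B_1,\dots,B_{i-1}]=A_i$. Let $\xi_i$ be $1$ if Prune vetoes $i$, and $0$ otherwise. Then $\sum_{i:\,\xi_i=0}B_i\preceq I$ always holds, and for all fixed $\theta_1,\dots,\theta_m\in[0,1]$,
\[
\Ex\exp\Bigl(\sum_i\theta_i\xi_i\Bigr)\le\exp\Bigl(16\sum_i\theta_i\tr A_i\Bigr).
\]
\end{lemma}

\begin{proof}
We have $M_0\succeq I/2$, and a matrix $B_i$ is subtracted only when $B_i\preceq M/2$. So every $M_i$ is positive definite. The first claim follows because $M_m=I-\sum_{i:\,\xi_i=0}B_i$.

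For the second, put
\[
g(M,Z)=\ln\det(M+Z)-\ln\det M,\qquad Z_i=8\sum_{l>i}\theta_lA_l .
\]
We show that $\exp\bigl(\sum_{l\le i}\theta_l\xi_l+g(M_i,Z_i)\bigr)$ is a supermartingale. This suffices, since $Z_m=0$ and $g(M_0,Z_0)\le\tr(M_0^{-1}Z_0)\le16\sum_i\theta_i\tr A_i$.

Condition on $B_1,\dots,B_{i-1}$. Write $M=M_{i-1}+8A_i$, and drop the index $i$ from $A_i,B_i,Z_i,\theta_i,\xi_i$. Let
\[
Y=M^{-1}-(M+Z)^{-1},\qquad y=\tr(YA),\qquad\alpha=\tr(M^{-1}A).
\]
Then $0\preceq Y\preceq M^{-1}$, so $0\le y\le\alpha$.

Let $C$ be any PSD matrix with $M-C$ positive definite. Put $P=I-C^{1/2}M^{-1}C^{1/2}$ and $Q=C^{1/2}YC^{1/2}$. Sylvester's determinant identity gives
\begin{align*}
g(M-C,Z)-g(M,Z)&=\ln\det(P+Q)-\ln\det P\\
&=\int_0^1\tr\bigl((P+\tau Q)^{-1}Q\bigr)\,d\tau .
\end{align*}
Here $0\prec P\preceq P+\tau Q\preceq I$. Also $P\succeq I/2$ if $\tr(M^{-1}C)\le1/2$. Therefore
\begin{align}
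g(M-C,Z)-g(M,Z)&\ge\tr(YC),\label{eq:glow}\\
g(M-C,Z)-g(M,Z)&\le2\tr(YC)\quad\text{if }\tr(M^{-1}C)\le1/2.\label{eq:gup}
\end{align}

We first bound the value after step $i$, using $e^z\le1+2z$ for $z\in[0,1]$. Let $\Gamma=\exp(\theta\xi+g(M_i,Z)-g(M,Z))$. If $\xi=0$, then $\tr(YB)\le1/2$, and~\eqref{eq:gup} gives $\Gamma\le1+4\tr(YB)$. If $\xi=1$, then $\Gamma=e^\theta\le1+4\theta\tr(M^{-1}B)$. In both cases $\Gamma\le1+4\tr(YB)+4\theta\tr(M^{-1}B)$. Hence
\begin{equation}
\label{eq:after}
\Ex\exp\bigl(\theta\xi+g(M_i,Z)\bigr)\le\exp\bigl(g(M,Z)+4y+4\theta\alpha\bigr).
\end{equation}

We next bound the value before step $i$. The function $h(\tau)=g(M-8A,Z+8\tau A)$ is concave on $[0,1]$, and $h(\theta)=g(M_{i-1},Z_{i-1})$. By~\eqref{eq:glow}, $h(0)\ge g(M,Z)+8y$. Moreover
\[
h(1)=g(M,Z)-\ln\det\bigl(I-8M^{-1/2}AM^{-1/2}\bigr)\ge g(M,Z)+8\alpha .
\]
It follows that
\[
h(\theta)-g(M,Z)\ge8\bigl((1-\theta)y+\theta\alpha\bigr)\ge8\max\{y,\theta\alpha\}\ge4y+4\theta\alpha .
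\]
Together with~\eqref{eq:after}, this is the supermartingale inequality. \qed
\end{proof}

We call each iteration of the outer loop of Vote a \emph{phase}.

\begin{lemma}
\label{lem:vote}
For any fixed cover, Vote uses $O((\Delta+R^3)/\eta)$ colors, and its output always satisfies $L_{\lost(s)}\preceq\eta L_{E_U}$. Conditioned on the phases before phase $i$, every fixed function $\theta:U\to[0,1]$ satisfies
\begin{equation}
\label{eq:mgf}
\Ex\exp\bigl(\theta(W_i)/4\bigr)\le\exp\bigl(\theta(U_i)/16\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The number of colors follows by summing $D_i/t_i\le(20/\eta)\bigl(4\Delta(2/3)^i+R^2\bigr)$ over $i<R$.

Fix a phase $i$ and condition on the earlier phases. By construction,
\begin{equation}
\label{eq:inv}
\varphi(U_i)\le D_i\quad\text{for every test $\varphi$ of every }u\in U_i .
\end{equation}
In particular, each edge is threatened by at most $2D_i$ pairs in $U_i$. Thus
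\[
\sum_uA^j_u\preceq(2D_i/k_i)L^j\preceq t_iL^j/128 .
\]
Given the proposals of the vertices before $u$ in $<_j$, the expectation of $B^j_u$ is $A^j_u$. So Lemma~\ref{lem:prune} applies for each $j$.

Let $\tau^j_u$ be the trace of $A^j_u$ after normalization, and let $\xi^j_u$ indicate that $u$ is vetoed for $j$. By~\eqref{eq:inv},
\[
\frac1r\sum_j\tau^j_u=\frac{p_u(U_i)}{k_it_i}\le\frac1{256}.
\]
Every $u\in W_i$ has $\frac1r\sum_j\xi^j_u\ge1/4$. H\"older's inequality and Lemma~\ref{lem:prune} now give
\[
\Ex e^{\theta(W_i)/4}
\le\prod_{j=1}^r\Bigl(\Ex\exp\sum_{u\in U_i}\theta(u)\xi^j_u\Bigr)^{1/r}
\le\exp\Bigl(\frac{16}{256}\,\theta(U_i)\Bigr),
\]
which is~\eqref{eq:mgf}.

It remains to bound the loss. Suppose that $x<_ju$ propose the same color and $a^j_{ux}>1$. Then the normalized $B^j_u$ has trace at least $1/t_i\ge1$. Since $M\preceq I$ throughout Prune, $u$ is vetoed for $j$. So $\tilde A^j_{ux}=A^j_{ux}$ for every pair with equal proposals in which neither vertex is vetoed for $j$. Let $F_j$ be the set of edges interior to $\mathcal P_j$ that are threatened by such a pair. By Lemma~\ref{lem:prune},
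\[
L_{F_j}\preceq\sum_{u:\,\xi^j_u=0}B^j_u\preceq t_iL^j\preceq t_iL_{E_U}.
\]

Now let $e$ be threatened by two vertices that keep the same color in phase $i$. It is interior to at least $3r/4$ partitions, and each of the two vertices has fewer than $r/4$ vetoes. So $e\in F_j$ for at least $r/4$ values of $j$. The Laplacian of all such edges is therefore at most $(4/r)\sum_jL_{F_j}\preceq4t_iL_{E_U}$. Different phases use disjoint palettes, and $4\sum_{i<R}t_i\le\eta$. \qed
\end{proof}

\begin{lemma}
\label{lem:shatter}
Let $U\neq\emptyset$, $0<\delta<1$ and $m=\lfloor32\ln(|U|/\delta)/R\rfloor$. With probability at least $1-\delta$, each piece of the set that Vote leaves uncolored has at most $\Delta^5m$ vertices, any two of which are within distance $10m$. In particular, if $m=0$ then on this event all of $U$ is colored.
\end{lemma}

\begin{proof}
Call a set \emph{scattered} iff its vertices are at pairwise distance at least five. We first bound the probability that a given scattered set $S\subseteq U$ is left entirely uncolored.

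An uncolored vertex $u$ has one of the following reasons for being so. Either $u\in W_i$ for all $i<R$, or there are a phase $i$ and a test $\varphi$ of $u$ with $u\in U_i$ and $\varphi(W_i)>D_{i+1}$. This makes at most $1+R(\Delta+1)\le2R\Delta$ possible reasons. Fix one for each $u\in S$. Let $b$ vertices have the first reason, and let $b_i$ have a reason involving a test in phase $i$.

Let $\theta_i$ be the sum of these $b_i$ tests and of the indicators of those $b$ vertices. The summands have disjoint supports, so $\theta_i$ takes values in $[0,1]$. Let $\mathcal E_i$ be the event that all $b_i+b$ vertices concerned lie in $U_i$ and that $\theta_i(W_i)\ge(b_iD_i+b)/2$. Since $D_{i+1}\ge D_i/2$, the chosen reasons imply every $\mathcal E_i$.

Condition on the phases before $i$. If the vertices concerned lie in $U_i$, then $\theta_i(U_i)\le b_iD_i+b$ by~\eqref{eq:inv}. By~\eqref{eq:mgf} and Markov's inequality, $\mathcal E_i$ has conditional probability at most $\exp(-(b_iD_i+b)/16)$. Multiply over the $R$ phases, use $D_i\ge R$, and sum over the choices of reasons. This yields
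\[
\Pr[\text{all of $S$ is uncolored}]\le\bigl(2R\Delta e^{-R/16}\bigr)^{|S|}.
\]

Let $G^{10}$ join the vertices of $G$ that are within distance ten. Its degrees are at most $\Delta^{11}$. By counting rooted plane trees, $U$ has at most $|U|(4\Delta^{11})^{l}$ subsets of size $l$ that are connected in $G^{10}$. As $R\ge1000\ln\Delta$, we have $8R\Delta^{12}\le e^{R/32}$. So the probability that some scattered, $G^{10}$-connected set of size $m+1$ is entirely uncolored is at most $|U|e^{-R(m+1)/32}\le\delta$.

Suppose there is no such set. Let $K$ be an uncolored piece and $S$ a maximal scattered subset of $K$. Every vertex of $K$ is within distance four of $S$, so $S$ is connected in $G^{10}$. Hence $|S|\le m$. A ball of radius four has at most $\Delta^5$ vertices, and both bounds follow. \qed
\end{proof}

\begin{lemma}
\label{lem:cover}
In $O(\log n)$ rounds one can build, with probability at least $1-1/(3n)$, a cover with $r=O(\log n)$ in which each cluster lies within distance $O(\log n)$ of a designated center.
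\end{lemma}

\begin{proof}
We use the construction of~\cite{mpx}. Each vertex $z$ draws an exponential variable $\delta_z$ of rate $\beta=1/40$. Each vertex $v$ joins the center $z$ that minimizes $\dist(z,v)-\lfloor\delta_z\rfloor$, with ties broken by identifier. Its distance to that center is at most $\delta_z$.

For a fixed $u$, the two smallest values of $\dist(z,u)-\delta_z$ differ by more than $c$ with probability at least $e^{-\beta c}$ \cite[proof of Lemma~4.4]{mpx}. Take $c=5$. Then with probability at least $7/8$ the gap after rounding exceeds $4$. In that case all vertices within distance two of $u$ choose the same center, and all edges at $u$ are interior.

Make $r=C\lceil\ln n\rceil$ independent partitions in parallel, for a large constant $C$. By Hoeffding's inequality, a given edge is interior to fewer than $3r/4$ of them with probability at most $e^{-r/32}$. A given $\delta_z$ exceeds $C\ln n$ with probability $n^{-C/40}$. A union bound completes the proof. \qed
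\end{proof}

\begin{theorem}
\label{thm:alg}
Let $0<\varepsilon<1$ and the edge weights be rational. With probability at least $1-1/n$, the veto algorithm computes an $\varepsilon$-lossy coloring with $O(\Delta/\varepsilon)$ colors. It takes $O(\log n\log\Delta)$ rounds of the LOCAL model, and its total computation is polynomial in the size of the input. All implied constants are absolute.
\end{theorem}

\begin{proof}
The search in stage~3 succeeds: apply Theorem~\ref{thm:exist} with zero weights outside $E_{K'}$, and restrict the coloring to $K'$. In stages~1 and~2 we have $R^3=O(\Delta)$. So by Lemma~\ref{lem:vote}, each stage uses $O(\Delta/\varepsilon)$ colors.

The edges lost in stage~1 have Laplacian at most $\eta L$. In each later stage, every lost edge is threatened by a monochromatic pair inside one piece $K$. These edges therefore have Laplacian at most $\sum_K\eta L_{E_K}\preceq\eta L$. As the stages use disjoint colors, $L_{\lost(s)}\preceq3\eta L=\varepsilon L$.

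Consider the following three events.
\begin{itemize}
\item The cover is as in Lemma~\ref{lem:cover}.
\item After stage~1, each piece has $O(\Delta^5\log n)$ vertices, at pairwise distance $O(\log n)$. This is Lemma~\ref{lem:shatter} with $\delta=1/(3n)$.
\item For each piece $K$, some run in stage~2 satisfies Lemma~\ref{lem:shatter} with $\delta=1/2$.
\end{itemize}
Each fails with probability at most $1/(3n)$, given the previous ones. Assume that all three hold; otherwise we may stop the algorithm when it exceeds the bounds below.

In stage~1 the matrices are block diagonal with respect to the clusters of $\mathcal P_j$. So each center can compute the order, the numbers $a^j_{ux}$ and the vetoes for its own cluster, without reference to other clusters. Collecting proposals and returning vetoes takes $O(\log n)$ rounds per phase, and evaluating the tests takes two more. There are $O(\log\Delta)$ phases. Stages~2 and~3 need $O(\log n)$ further rounds to gather the pieces and distribute the colors.

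Prune can be run without normalization, starting from $t_iL^j-8\sum_uA^j_u$ and using pseudoinverses. Every matrix it maintains is then a signed sum of polynomially many precomputed rational matrices. Thus stages~1 and~2 take polynomial time.

Finally, suppose that a nonempty piece $K'\subseteq K$ reaches stage~3. Then $m\ge1$ in Lemma~\ref{lem:shatter} for the run on $K$, so
\[
3000\Delta^{1/3}\le32\ln(2|K|)\le160\ln\Delta+O(\log\log n).
\]
Since $\ln\Delta\le3\Delta^{1/3}$, this forces $\Delta=O((\log\log n)^3)$. The same lemma then gives $|K'|\le(\log\log n)^{O(1)}$. Up to renaming colors, $K'$ has at most $|K'|^{|K'|}=n^{o(1)}$ colorings. Each is checked by testing whether a rational matrix is PSD. \qed
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

A strict schedule loses nothing and needs at most $\Delta^2+1$ colors. With Theorem~\ref{thm:exist}, this shows that $O(\Delta\min\{\Delta,1/\varepsilon\})$ colors suffice for every $0<\varepsilon<1$. The bound is tight over the whole range.

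\begin{theorem}
\label{thm:colors}
For all $\Delta\ge2$ and $0<\varepsilon<1$, there is a graph with unit weights and maximum degree at most $\Delta$ on which every $\varepsilon$-lossy coloring has at least $\frac18\Delta\min\{\Delta,1/\varepsilon\}$ colors.
\end{theorem}

\begin{proof}
We use only that no vertex loses more than an $\varepsilon$ fraction of its edges. Let $m=\min\{\Delta,1/\varepsilon\}$. If $m\le8$, take the star with $\Delta$ leaves. No edge may be lost, so $\Delta+1$ colors are needed.

Otherwise choose a prime $q$ with $m/4\le q\le m/2$, so that $q+1<m$. Let $b=\lfloor\Delta/(q+1)\rfloor$. Take the point--line incidence graph of a projective plane of order $q$. Replace each vertex by $b$ copies and each edge by a complete bipartite graph. All degrees are $b(q+1)\le\Delta$.

Any two vertices on the point side have at least $b$ common neighbors. If they shared a color, each would lose at least a fraction $1/(q+1)>\varepsilon$ of its edges. So the number of colors is at least $b(q^2+q+1)\ge q\cdot b(q+1)\ge q\Delta/2\ge m\Delta/8$. \qed
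\end{proof}

The next theorem shows that, for fixed $\varepsilon$ and sufficiently large fixed $\Delta$, the number of rounds in Theorem~\ref{thm:alg} is optimal up to a constant factor. Its proof combines Linial's indistinguishability argument~\cite{linial} with a random construction of the kind used by Alon and Mohar~\cite{am}.

\begin{theorem}
\label{thm:rounds}
There is a constant $c>0$ such that the following holds for all sufficiently large $\Delta$, all $n\ge\Delta^{1/c}$ and all $k\le c\Delta^2/\ln\Delta$. Suppose that a LOCAL algorithm assigns colors from $\{1,\dots,k\}$, and produces a pseudo-schedule with probability at least $1-1/n$ on every $n$-vertex graph of maximum degree at most $\Delta$. Then it takes at least $c\log n/\log\Delta$ rounds.
\end{theorem}

\begin{proof}
Let the algorithm take $t$ rounds. Put $g=2t+6$, $N=\Delta^{3g}$ and $\alpha=C\ln\Delta/\Delta^2$, where $C$ is a large constant. Take sets $X,Y$ of size $N$. Join each $y\in Y$ to $\lfloor\Delta/8\rfloor$ independent uniform elements of $X$, ignoring repetitions.

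Fix $S\subseteq X$ of size $\lceil\alpha N\rceil$. The number of $y$ with at least two neighbors in $S$ is binomial, with mean $\Omega(\alpha^2\Delta^2N)=\Omega(C\alpha N\ln\Delta)$. There are at most $\exp(3\alpha N\ln\Delta)$ choices of $S$. By the Chernoff bound, for large $C$, with probability at least $3/4$ every $S$ has at least $\alpha N$ such vertices $y$. The expected number of cycles of length at most $g$ is at most $\Delta^g$. So with probability at least $3/4$ there are at most $4\Delta^g<\alpha N$ of them.

Fix an outcome with both properties. Delete one vertex of $Y$ from each short cycle. Also delete the vertices of $X$ of degree above $\Delta$, of which there are at most $N/8$. The resulting graph $H$ has girth above $g$ and maximum degree at most $\Delta$. Take $c\le1/(2C)$, so that $k\le1/(2\alpha)$. Then every $k$-coloring of $H$ gives one color to at least $\alpha N$ vertices of $X$, and two of these have a common neighbor in $H$.

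Suppose that $n>N\Delta^2$. Run the algorithm on $H$, telling the nodes that the graph has $n$ vertices. There are at most $N\Delta^2$ paths $uyx$ with $y\in Y$, so for one of them $s(u)=s(x)$ with probability above $1/n$. The ball of radius $t+2$ about $y$ is a tree. Add isolated vertices to this ball to obtain a forest on $n$ vertices. The outputs of $u$ and $x$ have the same joint distribution on this forest as on $H$. But in the forest, $u$ cannot reach $y$ if $s(u)=s(x)$. This contradicts the success probability.

Hence $n\le N\Delta^2=\Delta^{6t+20}$, and the theorem follows for small enough $c$. \qed
\end{proof}

\section{Conclusion}
\label{sec:conc}

A frame of length linear in the maximum degree can keep any fixed fraction, short of all, of every cut of a network. Losing at most a fraction $\varepsilon$ costs $\Theta(\Delta\min\{\Delta,1/\varepsilon\})$ slots in the worst case, regardless of the number of nodes, and such frames can be computed in randomized polynomial time.

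The decentralized algorithm has large constants, and it assumes reliable links and large messages while the schedule is being set up. Whether the same guarantee can be obtained with short messages over the colliding channel itself remains open. So do the best constant in Theorem~\ref{thm:exist} and the exact dependence of the number of rounds on $\Delta$.

\end{document}
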